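# A short convergence proof for two-level DIRECT-type algorithms in constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Pillo, Liuzzi, Lucidi, Piccialli and Rinaldi analyzed three DIRECT-type algorithms for minimizing a continuous function on a box, subject to continuous constraints that admit a feasible point. The first algorithm is everywhere dense. The other two use an estimate of the Lipschitz constants. They refine indefinitely only around global minimizers and feasible points, respectively, provided that the resulting lower bounds are eventually valid at one such point. We give a short, self-contained proof of these results and of the accompanying statements on which points are reached. It rests on one fact: however the hyperintervals are selected, the size of the selected ones tends to zero. Each result then follows by comparing a selected hyperinterval with one competitor.

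**Keywords.** Global Optimization, Derivative-Free Optimization, DIRECT-type Algorithm, Convergence Analysis

## 1 Introduction

We consider the problem

$$
\min\ \{f(x):\ g(x)\le 0,\ h(x)=0,\ l\le x\le u\}, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^m$ are continuous, and $l<u$ are finite vectors.

The DIRECT algorithm of Jones, Perttunen and Stuckman [4] treats the case of simple bounds. Di Pillo et al. [2] extend it to (1) by screening the hyperintervals twice, first for feasibility and then for the objective. Their main result consists of Propositions 5, 6 and 7 of [2], one for each of three screening rules.

The proofs in [2] use general properties of partition-based methods from [5, 6, 8] and then take three different routes. Proposition 5 is reduced to a density criterion of [5]. Proposition 6 adapts two arguments by contradiction from the bound constrained case. Proposition 7 needs a further argument, which combines monotonicity of a largest diameter, a contraction factor and a count of iterations.

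We prove all three propositions from the single limit

$$
\rho_k\to 0,
$$

where $\rho_k$ is the largest radius *selected* at iteration $k$. This limit does not depend on the selection rule, so it is proved once, before any rule is introduced. The three rules then require only direct inequalities. No contraction factor, formula for a Lipschitz estimate, monotonicity of $\rho_k$ or result from [2, 5, 6, 8] is used.

The ingredients have precedents. The classical density proof for DIRECT observes that a largest hyperinterval is always selected and that each size class is finite [4]; see also [3, 9]. For Proposition 5 alone, our proof is a rearrangement of that argument. The shrinking of the processed boxes is known in interval branch-and-bound [7, 1]. Comparison with a hyperinterval containing a minimizer is standard for "divide the best" methods [8], and it is used in [2]. The threshold in Proposition 4 below is implicit in inequality (10) of [2]. Our contribution is to reduce the whole analysis to the limit above, with one inequality, (5), giving both substantive parts of Proposition 6. The saving is largest for Propositions 6 and 7, for which we know of no earlier proof other than that in [2].

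Section 2 describes the algorithms and proves the four elementary facts that we need. Section 3 proves the main results, numbered as in [2]. Section 4 concludes.

We close this section with some notation. Let $\mathcal D=\{x: l\le x\le u\}$ and

$$
w(x)=\big\|\big(\max\{0,g(x)\},\,h(x)\big)\big\|.
$$

The feasible set $\mathcal F=\{x\in\mathcal D: w(x)=0\}$ is assumed to be nonempty. The optimal value of (1) is $f^*$, and the set of global minimizers is $X^*$. A hyperinterval $B$ has centroid $x_B$ and *radius* $r_B$, which is half the length of its diagonal.

## 2 The DIRECT-type framework

A DIRECT-type algorithm generates partitions $\mathcal P_k$ of $\mathcal D$ into hyperintervals with disjoint nonempty interiors.

> **DIRECT-type Algorithm**
>
> **Step 0:** set $\mathcal P_0=\{\mathcal D\}$ and $k=0$.
>
> **Step 1:** select a nonempty family $\mathcal S_k\subseteq\mathcal P_k$.
>
> **Step 2:** form $\mathcal P_{k+1}$ by replacing each $B\in\mathcal S_k$ with its children; increase $k$ by one and return to Step 1.

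The children of $B$ are obtained by taking its longest edges in some order. One trisects $B$ along the first edge, then trisects the middle piece along the second, and so on. We use only the following property.

**(P)** The children of $B$ form a finite partition of $B$. Each child arises by replacing one or more longest edges of $B$ with one of their thirds.

A selected hyperinterval never reappears in a later partition, so it is selected only once. We set

$$
\rho_k=\max_{B\in\mathcal S_k}r_B .
$$

**Proposition 1** *For every choice of the families $\mathcal S_k$, we have $\rho_k\to0$.*

**Proof.** Fix $\delta>0$, and let $B$ be a generated hyperinterval with an edge of length at least $\delta$. All its ancestors have such an edge too. By (P), only edges of length at least $\delta$ were trisected on the way from $\mathcal D$ to $B$. Starting from $[l_j,u_j]$, such trisections can produce only finitely many intervals. Hence there are finitely many such $B$, and each is selected at most once. For large $k$, all edges of the selected hyperintervals are therefore shorter than $\delta$, and $\rho_k\le\sqrt n\,\delta/2$. $\square$

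A sequence $B_k\in\mathcal P_k$ is *nested* if $B_{k+1}\subseteq B_k$ for all $k$. It is *strictly nested* if, in addition, the inclusion is proper infinitely often, that is, if $B_k\in\mathcal S_k$ infinitely often. In that case the nonincreasing radii $r_{B_k}$ tend to zero by Proposition 1. Thus $\bigcap_k B_k$ is a single point $\bar x$, and $x_{B_k}\to\bar x$. We call $\bar x$ the *limit* of the sequence.

**Proposition 2** *A strictly nested sequence exists. If infinitely many distinct generated hyperintervals contain a point $x$, then some strictly nested sequence has limit $x$.*

**Proof.** This is König's argument. Let $\mathcal T$ be the family of all generated hyperintervals or, for the second claim, of those containing $x$. It is infinite and contains the parent of each member other than $\mathcal D$. A member with infinitely many descendants in $\mathcal T$ has a child with the same property, since it has finitely many children. Starting from $\mathcal D$, we obtain an infinite chain in $\mathcal T$. Repeating each member for as long as it stays in the partition gives the required sequence. $\square$

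We now recall the selection tests. In what follows, $\varphi$ is $f$ or $w$, $\mathcal A$ is a nonempty subfamily of $\mathcal P_k$, and $\varepsilon>0$ is fixed. The reference value $\varphi_{\min}$ may be any real number with

$$
\varphi_{\min}\le\varphi(x_B)\qquad\text{for all }B\in\mathcal A .
$$

This covers the least centroid value over $\mathcal A$, the least over $\mathcal P_k$, and any improvement of these by local searches.

**Definition 1** *A hyperinterval $B\in\mathcal A$ is* potentially optimal *in $\mathcal A$ for $\varphi$ if, for some $K>0$,*

$$
\varphi(x_B)-Kr_B\le\varphi(x_C)-Kr_C\qquad\text{for all }C\in\mathcal A, \tag{2}
$$

$$
\varphi(x_B)-Kr_B\le\varphi_{\min}-\varepsilon|\varphi_{\min}|. \tag{3}
$$

*These hyperintervals form the family $\mathrm{PO}_\varphi(\mathcal A)$.*

**Proposition 3** *The family $\mathrm{PO}_\varphi(\mathcal A)$ contains a member of $\mathcal A$ of largest radius.*

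**Proof.** Among the members of largest radius, take $B$ with least $\varphi(x_B)$. If $r_C=r_B$, then (2) holds for every $K$. The finitely many remaining inequalities hold for large $K$, because $r_B>r_C$ in (2) and $r_B>0$ in (3). $\square$

### 2.1 Selection with an estimate of the Lipschitz constant

Fix $\bar L>0$ and $\eta>0$, and define the estimated lower bound

$$
\varphi^-(B)=\varphi(x_B)-\bar L\,r_B .
$$

The next definition combines Definitions 2 and 3 of [2].

**Definition 2** *A hyperinterval $B\in\mathcal A$ is* $\bar L$-potentially optimal *in $\mathcal A$ for $\varphi$ if at least one of the following holds:*

*i) some $K\in(0,\bar L)$ satisfies (2) and*

$$
\varphi(x_B)-Kr_B\le\varphi_{\min}-\varepsilon\max\{|\varphi_{\min}|,\eta\};
$$

*ii) for all $C\in\mathcal A$,*

$$
f^-(B)\le f^-(C)\quad\text{if }\varphi=f,\qquad\quad w^-(B)\le\max\{0,w^-(C)\}\quad\text{if }\varphi=w .
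$$

*These hyperintervals form the family $\mathrm{LPO}_\varphi(\mathcal A)$.*

**Proposition 4** *The family $\mathrm{LPO}_\varphi(\mathcal A)$ is nonempty. Each of its members with $r_B\le\varepsilon\eta/\bar L$ satisfies condition ii).*

**Proof.** A minimizer of $\varphi^-$ on $\mathcal A$ satisfies ii). Condition i) implies

$$
\bar Lr_B>Kr_B\ge\varphi(x_B)-\varphi_{\min}+\varepsilon\eta\ge\varepsilon\eta. \qquad\square
$$

## 3 Problems with general constraints

Each algorithm of [2] first extracts a family $\mathcal W_k$ using $w$, and then selects within it using $f$:

$$
\begin{array}{lll}
\text{(R1)}\quad & \mathcal W_k=\mathrm{PO}_w(\mathcal P_k), & \mathcal S_k=\mathrm{PO}_f(\mathcal W_k);\\[2pt]
\text{(R2)} & \mathcal W_k=\mathrm{LPO}_w(\mathcal P_k),\quad & \mathcal S_k=\mathrm{LPO}_f(\mathcal W_k);\\[2pt]
\text{(R3)} & \mathcal W_k=\mathrm{LPO}_w(\mathcal P_k), & \mathcal S_k=\mathrm{PO}_f(\mathcal W_k).
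\end{array}
$$

As in the proofs of [2], the second test compares only members of $\mathcal W_k$. By Propositions 3 and 4, each rule gives $\mathcal S_k\ne\emptyset$, so Propositions 1 and 2 apply.

The first rule needs no further assumption.

**Proposition 5** *Under rule (R1):*

*i) every nested sequence is strictly nested, and its intersection is a single point;*

*ii) every $x\in\mathcal D$ is the limit of a strictly nested sequence.*

**Proof.** Applying Proposition 3 at both levels gives

$$
\max_{B\in\mathcal P_k}r_B=\max_{B\in\mathcal W_k}r_B=\rho_k\to0 .
$$

Hence no nested sequence is eventually constant, which proves i). For ii), start from $\mathcal D$ and pass at each subdivision to a child containing $x$. $\square$

For the other two rules, call a sequence $C_k\in\mathcal P_k$ *admissible for $x$* if

$$
x\in C_k\quad\text{and}\quad w^-(C_k)\le0\qquad\text{for all large }k .
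$$

It need not be nested. If $x$ lies on a common face, any hyperinterval containing it may be used at each iteration. Condition ii) of Definition 2 shows that, under (R2) or (R3),

$$
C_k\in\mathcal W_k\qquad\text{for all large }k. \tag{4}
$$

**Lemma 1** *Consider rule (R2) or (R3). Let $\{C_k\}$ be admissible for some point, and let $\bar x$ be the limit of any strictly nested sequence. Then $\bar x\in\mathcal F$. Under (R2), moreover,*

$$
f^*\le f(\bar x)\le\limsup_{k\to\infty}f^-(C_k). \tag{5}
$$

**Proof.** Let $\{B_k\}$ be the strictly nested sequence, and consider the infinitely many large $k$ with $B_k\in\mathcal S_k$. Since $\rho_k\to0$, Proposition 4 shows that $B_k$ satisfies condition ii) at each level where Definition 2 is used. Comparing $B_k$ with $C_k$ at the first level gives

$$
w(x_{B_k})\le\bar L\rho_k .
$$

Under (R2), (4) allows the same comparison at the second level, which gives

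$$
f(x_{B_k})\le f^-(C_k)+\bar L\rho_k .
$$

Now let $k\to\infty$ along these indices. By continuity, the first inequality yields $w(\bar x)=0$, so $\bar x\in\mathcal F$ and $f^*\le f(\bar x)$. The second yields the upper bound in (5). $\square$

**Proposition 6** *Under rule (R2):*

*i) a strictly nested sequence exists;*

*ii) if some $x^*\in X^*$ has an admissible sequence with $f^-(C_k)\le f^*$ for all large $k$, then every strictly nested sequence has its limit in $X^*$;*

*iii) every $x^*\in X^*$ that has an admissible sequence with $f^-(C_k)<f^*$ for all large $k$ is the limit of a strictly nested sequence.*

**Proof.** Point i) is Proposition 2. In point ii), Lemma 1 shows that every limit $\bar x$ is feasible and has $f(\bar x)=f^*$.

For point iii), a limit $\bar x$ exists by i), so (5) gives $\limsup_k f^-(C_k)\ge f^*$. The numbers $f^-(C_k)$ are eventually smaller than $f^*$, so they take infinitely many values. Thus infinitely many distinct $C_k$ contain $x^*$, and Proposition 2 applies. $\square$

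**Proposition 7** *Under rule (R3):*

*i) a strictly nested sequence exists;*

*ii) if some $x\in\mathcal F$ has an admissible sequence, then every strictly nested sequence has its limit in $\mathcal F$;*

*iii) every $x\in\mathcal F$ that has an admissible sequence is the limit of a strictly nested sequence.*

**Proof.** Points i) and ii) are Proposition 2 and Lemma 1. For point iii), (4) and Proposition 3 give $0<r_{C_k}\le\rho_k$ for large $k$. Since $\rho_k\to0$, infinitely many distinct $C_k$ contain $x$, and Proposition 2 applies. $\square$

This completes the proof of the main results. We add three remarks on their scope.

**Remark 1 (the hypotheses of [2]).** Our $C_k$ is the hyperinterval $\mathcal D^{j_k}$ of [2], and $2r_{C_k}=\|u^{j_k}-l^{j_k}\|$. The hypotheses of Propositions 6 ii) and 7 ii) are those of [2]. In Proposition 6 iii), [2] assumes $f^-(C_k)<f^*-2\delta_f r_{C_k}$ for some $\delta_f\ge0$. Our hypothesis is the weakest case, $\delta_f=0$. In both points iii), [2] imposes the hypothesis at every point of $X^*$ or $\mathcal F$, whereas we need it only at the point to be reached. All these hypotheses hold, for instance, if $\bar L$ exceeds Lipschitz constants of $f$ and $w$ on $\mathcal D$.

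**Remark 2 (simple bounds).** If $w\equiv0$, then $\mathcal W_k=\mathcal P_k$ under (R2), and Proposition 6 gives Proposition 3 of [2]. The proof of Proposition 5, with one level instead of two, gives Proposition 2 of [2].

**Remark 3 (strictness is needed).** In Proposition 6 iii), "$<$" cannot be replaced by "$\le$". Take

$$
\mathcal D=[-3,3],\qquad w\equiv0,\qquad f(x)=\min\{|x|,\,3-|x|\},\qquad \bar L=1 .
$$

The hyperinterval $C=[1,3]\in\mathcal P_1$ contains the global minimizer $3$, and $f^-(C)=0=f^*$. Every partition has a member with centroid $0$, on which $f^-$ is negative, so $C$ fails condition ii) of Definition 2. It also fails condition i), because $f(x_C)-Kr_C=1-K>0\ge f_{\min}$. Hence $C$ is never selected, and $3$ is not the limit of a strictly nested sequence.

## 4 Conclusions

The convergence results of [2] for constrained problems follow from the shrinking of the selected hyperintervals. Where Definition 1 is used, a largest candidate survives the test, so all candidates shrink. Where Definition 2 is used, the selected hyperintervals eventually satisfy the lower-bound comparison ii), and one passes to the limit in it.

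The geometry of the subdivision enters only in Proposition 1. The same proof therefore applies to any subdivision of a hyperinterval into finitely many smaller ones for which $\rho_k\to0$, such as bisection of a longest edge.
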